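# A Square-Root Law for the Explosion Time of SI Cascades on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral radius of the Laplace hazard matrix tells how long a contagion must stay small. This paper proves bounds in the opposite direction for SI cascades, that is, for independent exponential delays on a connected undirected network with arbitrary rates. We show that the infection tree has expected length at most 20 times that of the minimum spanning tree, on every such network. A localized form of this inequality gives an anytime lower bound on the influence, and upper bounds on the date and duration of the explosion. These bounds are governed by the *square root* of a spectral gap. On a simple graph with unit rates, minimum degree $\delta$ and algebraic connectivity $\lambda_2$, all $n$ nodes are infected within time $O(\ln n/\sqrt{\delta\lambda_2})$ with high probability. On a regular graph of any degree with normalized gap $\bar\lambda$, push rumor spreading takes $O(\ln n/\sqrt{\bar\lambda})$ rounds. For regular graphs this implies the classical conductance bound, improves its dependence on conductance by up to a square root, and is optimal in the worst case.

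## 1 Introduction

Anyone facing an epidemic or launching a viral campaign needs two dates: the earliest time at which the contagion can become macroscopic, and the time by which it will have done so. Scaman, Lemonnier and Vayatis [1] bounded the first date for the Continuous-Time Information Cascade (CTIC) model of [2], using the spectral radius of their Laplace hazard matrix. A spectral radius cannot bound the second date, since it does not see bottlenecks. The natural candidate is a spectral gap, and the question is how the explosion time depends on it.

The state of the art is easiest to describe on a $d$-regular graph in which each node makes one contact per unit of time. Let $\Phi$ be the conductance and $\bar\lambda$ the spectral gap of the random walk. Counting edges across cuts gives a spreading time $O(\ln n/\Phi)$ [3, 4], and hence $O(\ln n/\bar\lambda)$. Bounds through the mixing time [5] lead to the same dependence on $\bar\lambda$, while the bounds of [6] use vertex expansion and related parameters. On the other hand, the diameter is only $O(\ln n/\sqrt{\bar\lambda})$, by a theorem of Alon and Milman [7]. A contagion needs time $d$ to cross a prescribed edge, so following shortest paths [8] gives $O(d\ln n/\sqrt{\bar\lambda})$. The known spectral bounds thus lose either a square root or a factor $d$. A loss depending on the degree also appears in the comparison of broadcast and cover times by Elsässer and Sauerwald [9].

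In this paper, we show that neither loss is necessary: the spreading time is $O(\ln n/\sqrt{\bar\lambda})$, with a constant that does not depend on $d$. This is a special case of a bound for SI cascades with arbitrary symmetric rates. The method is to apply the Poincaré inequality to the vector of infection times. This requires a bound on the Dirichlet energy of that vector. We prove that, on every network, its expectation is within a constant factor of the expected length of the minimum spanning tree. To our knowledge, both the energy bound and the degree-free square-root law are new. The proof uses a comparison between the cost of an edge and its slack, an idea from the average-case analysis of auctions [10], together with Brualdi's exchange theorem [11].

Section 2 describes the model and the matrix that governs the bounds. Section 3 states the general results, and Section 4 applies them to unweighted graphs, to delays with latency and to rumor spreading. Section 5 gives networks on which the bounds are attained. All proofs are in the Mathematical Arguments at the end.

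## 2 Cascades on undirected networks

### 2.1 Infection times and influence

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and without loops or multiple edges. Each edge $e=\{i,j\}$ has a rate $w_e=w_{ij}>0$. The *SI cascade* is the CTIC with transmission densities $p_{ij}(t)=p_{ji}(t)=w_{ij}e^{-w_{ij}t}$. It starts from a nonempty set $A$ of influencers. The infected set $S_t$ is a Markov chain in which $j\notin S_t$ is added at rate $\sum_{i\in S_t}w_{ij}$.

We use the standard first-passage representation of this chain. Give each edge an independent exponential length $\xi_e$ of rate $w_e$. The infection time $\tau_v$ is the distance from $A$ to $v$, and $S_t=\{v:\tau_v\le t\}$. The *influence* of $A$ at time $T$ is $\sigma_A(T)=\mathbb E|S_T|$.

Almost surely, each $z\notin A$ is infected through a unique edge $e_z$. These edges form the *infection forest* $F_A$, of length $\operatorname{len}(F_A)=\sum_{z\notin A}\xi_{e_z}$. We write $\operatorname{mst}$ for the expected length of the minimum spanning tree for the lengths $\xi$.

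### 2.2 The resistance-normalized Laplacian

For $f:\mathcal V\to\mathbb R$ and $e=\{i,j\}$, let $\nabla_ef=|f_i-f_j|$. The Dirichlet energy and the Laplacian $L$ are given by
$$\mathcal D(f)=\sum_e w_e(\nabla_ef)^2=f^\top Lf .$$
The effective resistance is $R(u,v)=\max_f (f_u-f_v)^2/\mathcal D(f)$, where $f$ ranges over nonconstant functions. For an edge $e=\{i,j\}$ we write $R_e=R(i,j)$.

**Definition 1.** *The mass of node $i$ is $m_i=\sum_{e\ni i}w_eR_e^2$. With $M=\operatorname{diag}(m_i)$, the resistance-normalized Laplacian is $M^{-1/2}LM^{-1/2}$. We denote by $\kappa$ the square root of its second smallest eigenvalue.*

Write $m(S)=\sum_{i\in S}m_i$, $\|f\|_m^2=\sum_im_if_i^2$ and $Q=\sum_ew_eR_e^2=m(\mathcal V)/2$. Then $\kappa$ is the largest number such that, for all $f$,
$$\kappa^2\min_{c\in\mathbb R}\|f-c\|_m^2\le\mathcal D(f).\tag{1}$$
Both $\kappa$ and $Q$ are computed by linear algebra. Multiplying all rates by $\beta$ multiplies $\kappa$ by $\beta$ and divides $Q$ by $\beta$.

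We will use Kirchhoff's formula [12, Chapter 4]: a spanning tree drawn with probability proportional to the product of its rates contains $e$ with probability $w_eR_e$. We call this tree the *Kirchhoff tree*.

## 3 Theoretical bounds for the influence and the explosion time

### 3.1 The energy of the infection times

**Theorem 1.** *For the SI cascade on any connected undirected network, started from any single influencer $u$,*
$$\operatorname{mst}\ \le\ \mathbb E\operatorname{len}(F_{\{u\}})\ =\ \tfrac12\,\mathbb E\,\mathcal D(\tau)\ \le\ \min\{20\operatorname{mst},\ 10\,Q\}.$$

For deterministic lengths, a shortest-path tree can be longer than the minimum spanning tree by a factor of order $n$. Theorem 1 says that exponential delays rule this out on average, whatever the rates. On the complete graph with unit rates, the two expected lengths are known to converge to $\pi^2/6$ [13] and $\sum_k k^{-3}$ [14], respectively.

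Lyons, Pemantle and Peres [15] proved that $\mathbb E\tau_v\ge R(u,v)$. Since $\tau_v^2\le R(u,v)\mathcal D(\tau)$, Theorem 1 gives a bound in the other direction.

**Corollary 1.** *Under the same assumptions, $\mathbb E\tau_v^2\le R(u,v)\min\{40\operatorname{mst},\,20Q\}$ for every node $v$.*

The other results need a version of Theorem 1 that charges only the region reached by the cascade.

**Proposition 1.** *Let $x_e$ be the edge marginals of any probability distribution on spanning trees. For $U\subset\mathcal V$, let $q_A(U)$ be the sum of $x_e^2/w_e$ over the edges that meet $U$ and are not contained in $A$.*

*(i) We have $\mathbb E\,\mathcal D(\tau)=2\,\mathbb E\operatorname{len}(F_A)\le20\,q_A(\mathcal V)$.*

*(ii) Let $\mathcal U$ be a nonempty family of node sets that is closed under taking supersets. Let $\zeta=\inf\{t\ge0:S_t\in\mathcal U\}$ and $U=\{v:\tau_v<\zeta\}$. Then*
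$$\mathbb E\,\mathcal D(\tau\wedge\zeta)\le20\,\mathbb E\,q_A(U)+4\,\mathbb E\zeta .$$

### 3.2 Lower bound on the influence at time $T$

The next theorem is the main result.

**Theorem 2.** *For the SI cascade on any connected undirected network, we have $\sqrt2\le\kappa Q\le4n$. For every nonempty $A$, every node $v$ and every $T\ge0$,*
$$\mathbb E\tau_v\le\frac{28}{\kappa}\log_2(2\kappa Q),\qquad \mathbb P(\tau_v>T)\le2\kappa Q\,e^{-\kappa T/56}.$$
*In particular,*
$$\sigma_A(T)\ge n\left(1-8n\,e^{-\kappa T/56}\right),\tag{2}$$
*and all nodes are infected by time $\frac{56}{\kappa}\ln\frac{8n^2}{\epsilon}$ with probability at least $1-\epsilon$.*

The constants have not been optimized. The rate $\kappa$ can be compared with the ordinary spectral gap.

**Proposition 2.** *Let $\lambda_2(L)$ be the second smallest eigenvalue of $L$, and let $r=\max_eR_e$. Then*
$$\kappa\ge\sqrt{\lambda_2(L)/(7r)}\ge\lambda_2(L)/4 .$$

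Theorem 2 therefore contains the bound $O(\ln n/\lambda_2(L))$ that comes from counting cuts.

### 3.3 Upper bounds on the critical time and on the duration of the explosion

The critical time $T^c$ of a sequence of networks [1] has the following property: if $\limsup T_n<T^c$, then the maximum influence of a single node at time $T_n$ is $o(n)$. By (2), the influence is at least $n/2$ at time $56\ln(16n)/\kappa$. This gives a counterpart to the lower bounds of [1].

**Corollary 2.** *For SI cascades on any sequence of connected undirected networks,*
$$T^c\le\limsup_{n\to\infty}\frac{56\ln(16n)}{\kappa_n}.$$

The factor $\ln n$ is not needed for the macroscopic phase of the cascade.

**Proposition 3.** *Let $0<\epsilon\le1/4$. The expected time from the first moment when $m(S_t)\ge\epsilon\,m(\mathcal V)$ to the first moment when $m(S_t)\ge(1-\epsilon)m(\mathcal V)$ is at most $32\log_2(1/\epsilon)/\kappa$.*

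## 4 Application to particular contagion models

From now on, $C$ and $c$ denote positive universal constants. For an unweighted graph, $\delta$ and $\Delta$ are the minimum and maximum degrees, and $\lambda_2$ is the second smallest eigenvalue of the Laplacian with unit rates.

### 4.1 The SI model on an arbitrary graph

A single bridge makes $r$ large and spoils Proposition 2. The next theorem shows that, when all rates are equal, the minimum degree can nevertheless replace $1/r$.

**Theorem 3.** *Let $\mathcal G$ be a connected simple graph in which every edge has rate $\beta$. Then*
$$\kappa\ge\frac{\beta\sqrt{\delta\lambda_2}}{19},\qquad Q\le\frac{6n}{\beta(\delta+1)}.$$
*Hence, from any nonempty set of influencers and for $0<\epsilon<1$, the SI cascade infects all nodes by time*
$$\frac{C\ln(n/\epsilon)}{\beta\sqrt{\delta\lambda_2}}$$
*with probability at least $1-\epsilon$.*

### 4.2 Regular graphs

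**Corollary 3.** *Let $\mathcal G$ be a connected simple $d$-regular graph, let $\beta=1/d$, and let $\bar\lambda=\lambda_2/d$. For the SI cascade from any nonempty $A$:*

*(i) Every node satisfies $\mathbb E\tau_v\le C\ln\big(2+n\sqrt{\bar\lambda}\big)/\sqrt{\bar\lambda}$.*

*(ii) For $0<\epsilon\le1/4$, the expected time to pass from $\epsilon n$ to $(1-\epsilon)n$ infected nodes is at most $C\ln(1/\epsilon)/\sqrt{\bar\lambda}$.*

In this setting, a path of $j$ edges has length at most $T$ with probability at most $(T/d)^j/j!$. A single influencer therefore has influence at most $e^T$, and the explosion cannot start much before time $\ln n$. If $\bar\lambda\ln^2n\to\infty$, part (ii) shows that its duration is negligible compared with this waiting time.

### 4.3 Latency and increasing hazard rates

**Corollary 4.** *Consider a CTIC on a connected undirected graph whose independent delays satisfy*
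$$\mathbb P(\tau_{ij}>t)\le e^{-w_{ij}(t-a)_+}\quad\text{for all }t\ge0,$$
*for some $a\ge0$ and some symmetric rates $w_{ij}$. Let $\kappa$ be computed from these rates, and let $\rho$ be the spectral radius of $W=(w_{ij})$. With probability at least $1-\epsilon$, all nodes are infected by time*
$$\left(\frac{56(1+6a\rho)}{\kappa}+a\right)\ln\frac{16n^2}{\epsilon}.$$

For example, take a $d$-regular graph and a common delay law with convex cumulative hazard, such as a Rayleigh law. Suppose that the cumulative hazard equals $1/d$ at time $t_0$. The hypothesis then holds with $a=t_0$ and $w_{ij}=1/(dt_0)$, and Theorem 3 gives the time $Ct_0\ln(n/\epsilon)/\sqrt{\bar\lambda}$.

### 4.4 Discrete-time rumor spreading

In each round of the *push* protocol, every informed node informs a uniformly random neighbor. Let $t_{\rm cov}$ be the expected cover time of the simple random walk from the worst starting node.

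**Corollary 5.** *On a connected simple graph, from any source and for $0<\epsilon<1$, the push protocol informs all nodes within $C\Delta\ln(n/\epsilon)/\sqrt{\delta\lambda_2}$ rounds with probability at least $1-\epsilon$. On a regular graph this number is*
$$C\ln(n/\epsilon)\big/\sqrt{\bar\lambda}.\tag{3}$$
*Moreover, on every connected simple graph the expected number of rounds is at most $C(\Delta/\delta)\sqrt{t_{\rm cov}}\,\ln n$.*

Cheeger's inequality states that $\bar\lambda/2\le\Phi\le\sqrt{2\bar\lambda}$. So (3) implies the bound $O(\ln n/\Phi)$ on every regular graph, and it becomes $O(\ln n/\sqrt\Phi)$ when $\Phi$ is of order $\bar\lambda$.

For $\Delta=O(\delta)$, Elsässer and Sauerwald [9] showed that the ratio of cover time to broadcast time is $\Omega(\sqrt{n/\delta}/\ln n)$. For $\delta\le\sqrt n$, they gave examples in which it is $O(\sqrt n\ln^2n)$. Since $t_{\rm cov}\ge n-1$, Corollary 5 gives $\Omega(\sqrt n/\ln n)$. This closes their polynomial gap in that range of degrees.

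## 5 Tightness of the bounds

Theorem 1 determines the expected energy up to a constant on every network. The square-root law is sharp in the worst case, for small and large degrees and for small and large gaps.

**Proposition 4.** *Let $k,\ell\ge1$ be integers, and let $\nu\ge\max(k,\ell,C)$ be even. There is a connected simple $3k$-regular graph with $n=k\nu(1+6\ell)$ nodes and $c\ell^{-2}\le\bar\lambda\le C\ell^{-2}$ such that, for $\beta=1/(3k)$ and every node $u$,*
$$\sigma_{\{u\}}\big(c\ln n/\sqrt{\bar\lambda}\big)\le Cn/\sqrt\nu .$$

The law can also be sharp where the conductance bound is far off. Take two copies of $K_{d+1}$ with $d\ge2$, delete one edge from each, and restore regularity with two edges between the copies. Here $\Phi=O(d^{-2})$, and the standard bound $\lambda_2\ge1/(n\operatorname{diam})$ shows that $\bar\lambda$ is of order $d^{-2}$. Corollary 3 gives $\mathbb E\tau_v=O(d)$. This is the true order for a node in the copy opposite to the source, because the cut is crossed at rate at most $2/d$. The conductance bound is of order $d^2\ln d$.

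## 6 Conclusion

The infection times of an SI cascade on an undirected network have, up to a constant, the expected energy given by the minimum spanning tree. As a result, the date and duration of the explosion are controlled by the square root of a spectral gap, with no loss in the degree on regular graphs. Together with the lower bounds of [1], this places the explosion time between two spectral quantities. The upper bound need not be attained on each individual network. Its proof uses both the symmetry of the rates and the fact that every edge eventually transmits, so directed networks and SIR dynamics are not covered.

## Mathematical Arguments

### Energy of the infection times: proofs of Proposition 1 and Theorem 1

We prove both parts of Proposition 1 together. For part (i), set $\zeta=+\infty$ and $U=S_\zeta=\mathcal V$, and read both $\partial\zeta/\partial\xi_e$ and the term $\mathbb E\zeta$ as zero. For part (ii), we may assume $A\notin\mathcal U$, since otherwise $\zeta=0$. In this case $S_\zeta\setminus U$ is almost surely a single node.

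Let $g=\tau\wedge\zeta$ and $Z=S_\zeta\setminus A$. For $z\in Z$, let $\tau_z^-\le+\infty$ be the infection time of $z$ when the edge $e_z$ is deleted. The *slack* of $z$ is
$$s_z=\min(\tau_z^-,\zeta)-\tau_z\ \ge0 .$$
Finally, let $\psi_e(s)=(1-e^{-w_es})/w_e$. This equals $\mathbb E\min(s,\eta)$ when $\eta$ is exponential of rate $w_e$.

The proof has three steps. Lemma 1 bounds the energy by the slacks, using an edge-by-edge conditioning as in [10, Section 4]. Lemma 2 is an elementary estimate. Lemma 3 bounds the slacks by the square root of the energy.

**Lemma 1.** *We have*
$$\tfrac12\,\mathbb E\,\mathcal D(g)=\mathbb E\sum_{z\in Z}\xi_{e_z}\le\mathbb E\zeta+\mathbb E\sum_{z\in Z}\psi_{e_z}(s_z).$$

*Proof.* Fix an edge $e=\{i,j\}$, write $w=w_e$, and condition on the lengths of all other edges. Primes denote quantities computed with $e$ deleted; they may be infinite. Name the endpoints so that $\tau_i'\le\tau_j'$. Then $\tau_i'<\infty$, and
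$$\tau_v=\min\{\tau_v',\ \tau_i'+\xi_e+\operatorname{dist}'(j,v)\}\quad\text{for all }v.$$
Put $\theta=(\min(\tau_j',\zeta')-\tau_i')_+$.

If $\xi_e>\theta$, the cascade up to time $\zeta'$ is the same as without $e$. Then $e$ infects no node of $Z$, and $\nabla_eg=\theta$.

If $\xi_e<\theta$, the two cascades agree before time $\tau_i'+\xi_e$, and this time is smaller than $\zeta'$. Hence $j\in Z$, $e=e_j$ and $\nabla_eg=\xi_e$.

The conditional contribution of $e$ to the energy is therefore
$$w\,\mathbb E\min(\xi_e,\theta)^2=2\int_0^\theta u\,we^{-wu}\,du=2\,\mathbb E[\xi_e\mathbf 1_{\xi_e<\theta}].$$
Summing over the edges proves the identity.

For the inequality, note that $\zeta=\min_{S\in\mathcal U}\max_{v\in S}\tau_v$ is obtained by minima and maxima from finitely many path lengths. It is thus continuous, piecewise linear and homogeneous of degree one. Almost surely,
$$\partial\zeta/\partial\xi_e\in\{0,1\}\qquad\text{and}\qquad\sum_e\xi_e\,\partial\zeta/\partial\xi_e=\zeta.\tag{4}$$

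Return to the fixed edge $e$. Let $I$ be the set of values of $\xi_e$ in $(0,\theta)$ at which $\partial\zeta/\partial\xi_e=0$. When $\xi_e=t<\theta$, the slack of $j$ is
$$s(t)=\min(\tau_j',\zeta(t))-\tau_i'-t .$$
Unless it is identically infinite, this function is nonnegative and nonincreasing, with slope $-1$ almost everywhere on $I$. In either case, $I\cap(t,\theta)$ has Lebesgue measure at most $s(t)$. Writing $u=\int_0^u dt$ and using Fubini's theorem,
$$\int_Iu\,we^{-wu}\,du=\int_0^\theta we^{-wt}\left(\int_{I\cap(t,\theta)}e^{-w(u-t)}\,du\right)dt\le\int_0^\theta we^{-wt}\,\psi_e(s(t))\,dt .$$
The last step holds because $e^{-w(u-t)}$ decreases in $u$. Consequently,
$$\mathbb E[\xi_e\mathbf 1_{\xi_e<\theta}]\le\mathbb E[\xi_e\,\partial\zeta/\partial\xi_e]+\mathbb E[\psi_e(s(\xi_e))\mathbf 1_{\xi_e<\theta}].$$
Summing over $e$ and using (4) completes the proof. ∎

**Lemma 2.** *Let $\eta_h$ be finitely many independent exponential variables with rates $\omega_h\in(0,+\infty]$, where rate $+\infty$ means $\eta_h=0$. Let $a_h\ge0$, and let $y$ be a probability vector. Then*
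$$\mathbb E\min_h(a_h+\eta_h)\le\sum_hy_ha_h+\sum_h y_h^2/\omega_h .$$

*Proof.* We may discard the indices with $y_h=0$. For finite rates, convexity of the exponential gives
$$\mathbb P\big(\min_h(a_h+\eta_h)>t\big)=e^{-\sum_h\omega_h(t-a_h)_+}\le\sum_hy_h\,e^{-\omega_h(t-a_h)_+/y_h}.$$
Integrate over $t\ge0$. Infinite rates follow by taking limits. ∎

Let $\mathcal H$ be the history up to time $\zeta$, which consists of the set $Z$ and the pairs $(\tau_z,e_z)_{z\in Z}$. It determines $\zeta$, $g$ and $U$.

**Lemma 3.** *With $q=q_A(U)$,*
$$\mathbb E\Big[\sum_{z\in Z}\psi_{e_z}(s_z)\ \Big|\ \mathcal H\Big]\le q+2\sqrt{q\,\mathcal D(g)}.$$

*Proof.* We condition on $\mathcal H$ throughout.

*Step 1: residual lengths.* Call the edges $e_z$, $z\in Z$, transmitting. Up to null sets, the lengths produce the given history exactly when $\xi_h=\nabla_hg$ on transmitting edges and $\xi_h>\nabla_hg$ on all other edges. Define $\eta_h$ as follows:

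- If $h\subset S_\zeta$ is not transmitting, let $\eta_h=\xi_h-\nabla_hg$.
- If $h$ is transmitting, let $\eta_h$ be a new independent exponential variable of rate $w_h$.
- If $h\not\subset S_\zeta$, let $\eta_h=0$.

By memorylessness, the variables $\eta_h$ with $h\subset S_\zeta$ are independent exponentials of rates $w_h$. Since $\eta_{e_z}$ is independent of all the lengths, the quantity to be bounded is $\sum_{z\in Z}\mathbb E[\min(s_z,\eta_{e_z})\mid\mathcal H]$.

*Step 2: detours.* Contract $A$ to a single root, keeping parallel edges and dropping loops. Extend the transmitting edges, by a fixed rule, to a spanning tree $F$ of the contracted graph. Nodes of $S_\zeta$ keep their ancestors, and all other nodes have $g=\zeta$. So $g$ is nondecreasing along $F$ away from the root.

For $z\notin A$, let $B_z$ consist of $z$ and its descendants in $F$. Let $\partial B_z$ be the set of edges with exactly one endpoint in $B_z$. For $h\in\partial B_z$, put
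$$a_{zh}=2\big(\max_{v\in h}g_v-g_z\big)\ge0 .$$
We claim that
$$\min(s_z,\eta_{e_z})\le a_{zh}+\eta_h\qquad\text{for all }z\in Z\text{ and }h\in\partial B_z.\tag{5}$$

This is clear if $h=e_z$. If $h\not\subset S_\zeta$, then $a_{zh}=2(\zeta-\tau_z)\ge s_z$. In the remaining case, $h=\{i,j\}\subset S_\zeta$ is not transmitting, with $i\in B_z$ and $j\notin B_z$. Follow the infection forest from $A$ to $j$, cross $h$, and go back up the forest from $i$ to $z$. This route avoids $e_z$, so
$$\tau_z^-\le\tau_j+\xi_h+(\tau_i-\tau_z)=2\max(\tau_i,\tau_j)+\eta_h-\tau_z .$$
Hence $s_z\le a_{zh}+\eta_h$, which proves (5).

*Step 3: assigning detours to nodes.* Let $\mathcal T$ be a random spanning tree with marginals $x$, independent of everything else. Select in it, by a fixed rule, a spanning tree $\mathcal T'$ of the contracted graph.

Brualdi's theorem [11] states that, for two bases $F$ and $\mathcal T'$ of a matroid, there is a bijection $\pi:F\to\mathcal T'$ such that $F-e+\pi(e)$ is a basis for every $e\in F$. Index the edges of $F$ by their child endpoints. We obtain a bijection $z\mapsto h(z)$ from $\mathcal V\setminus A$ to $\mathcal T'$ with $h(z)\in\partial B_z$.

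Every $z\notin A$ is also the child endpoint of exactly one edge of the rooted tree $\mathcal T'$. Thus $\sum_{z\notin A}g_z\ge\sum_{h\in\mathcal T'}\min_{v\in h}g_v$, and
$$\sum_{z\notin A}a_{z,h(z)}=2\sum_{h\in\mathcal T'}\max_{v\in h}g_v-2\sum_{z\notin A}g_z\le2\sum_{h\in\mathcal T'}\nabla_hg.\tag{6}$$

Let $y_{zh}=\mathbb P(h(z)=h\mid\mathcal H)$. For each $z$ this is a probability vector on $\partial B_z$. Moreover $\sum_zy_{zh}\le x_h$, so $\sum_zy_{zh}^2\le x_h^2$. Also $y_{zh}=0$ when $h\subset A$.

Apply (5) and Lemma 2 to each $z\in Z$, and then use (6) averaged over $\mathcal T$. This gives
$$\sum_{z\in Z}\mathbb E[\min(s_z,\eta_{e_z})\mid\mathcal H]\le2\sum_hx_h\nabla_hg+\sum_{h\subset S_\zeta,\ h\not\subset A}\frac{x_h^2}{w_h}.$$
Every edge inside $S_\zeta$ meets $U$, so the last sum is at most $q$. Furthermore, $\nabla_hg=0$ unless $h$ meets $U$ and is not contained in $A$. The Cauchy–Schwarz inequality therefore gives $\sum_hx_h\nabla_hg\le\sqrt{q\,\mathcal D(g)}$. ∎

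*Proof of Proposition 1.* Let $X=\mathbb E\,\mathcal D(g)$ and $Y=\mathbb E\,q_A(U)$. The number $X$ is finite because $\nabla_eg\le\xi_e$. Lemmas 1 and 3 and the Cauchy–Schwarz inequality give
$$X/2\le\mathbb E\zeta+Y+2\sqrt{XY}\le\mathbb E\zeta+5Y+X/4 .$$
Hence $X\le20Y+4\,\mathbb E\zeta$, where the last term is absent in part (i). The identity in (i) is contained in Lemma 1. ∎

*Proof of Theorem 1.* The forest $F_{\{u\}}$ is a spanning tree, which gives the lower bound. Proposition 1(i) with the Kirchhoff marginals gives the identity and the bound $10Q$.

Now let $x_e$ be the probability that $e$ lies in the minimum spanning tree. Since $\mathbb P(\xi_e\le t)\le w_et$,
$$\mathbb E[\xi_e\mathbf 1_{e\in\mathrm{MST}}]\ge\int_0^\infty(x_e-w_et)_+\,dt=\frac{x_e^2}{2w_e}.$$
Thus $\sum_ex_e^2/w_e\le2\operatorname{mst}$, and Proposition 1(i) gives the bound $20\operatorname{mst}$. ∎

### Lower bound on the influence: proofs of Theorem 2, Proposition 2 and Proposition 3

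From here on, $x_e=w_eR_e$. With this choice, $q_A(U)\le\min\{m(U),\,m(\mathcal V\setminus A)\}$.

**Lemma 4.** *If $f\ge0$ is supported on a set of mass at most $Q$, then*
$$\mathcal D(f)\ge\frac{\kappa^2}2\|f\|_m^2\qquad\text{and}\qquad\mathcal D(f)\ge\frac\kappa2\max f^2.$$
*Moreover, $R(u,v)\le4/\kappa$ for all $u,v$, and $\sqrt2\le\kappa Q\le4n$.*

The resistance bound is analogous to the hitting-time bound of Oliveira and Peres [16].

*Proof.* By Cauchy–Schwarz, $(\sum_im_if_i)^2\le Q\|f\|_m^2$. Since $m(\mathcal V)=2Q$, this gives $\min_c\|f-c\|_m^2\ge\|f\|_m^2/2$. The first inequality now follows from (1).

The function $f$ vanishes somewhere, so $\max f^2\le\sum_{e\in\mathcal T}\nabla_e(f^2)$ for every spanning tree $\mathcal T$. Averaging over the Kirchhoff tree,
$$\max f^2\le\sum_{e=\{i,j\}}x_e(f_i+f_j)\nabla_ef\le\sqrt{2\mathcal D(f)}\,\|f\|_m\le2\mathcal D(f)/\kappa .$$

For an arbitrary $f$, subtract an $m$-median and apply this bound to $f_+$ and $f_-$. Since $\mathcal D(f_+)+\mathcal D(f_-)\le\mathcal D(f)$, we get $(\max f-\min f)^2\le4\mathcal D(f)/\kappa$. Hence $R(u,v)\le4/\kappa$, and $Q=\sum_ex_eR_e\le4(n-1)/\kappa$.

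Finally, $\max f-\min f\le\sum_ex_e\nabla_ef\le\sqrt{Q\,\mathcal D(f)}$. Taking for $c$ the midpoint of the range of $f$ gives $\|f-c\|_m^2\le Q^2\mathcal D(f)/2$. So $\kappa^2\ge2/Q^2$. ∎

We will also use Khasminskii's standard moment bound. Suppose that a hitting time $\zeta$ of a Markov chain has mean at most $a$ from every reachable state. The identity $\mathbb E\zeta^k=k\int_0^\infty\mathbb E[(\zeta-t)^{k-1}\mathbf 1_{\zeta>t}]\,dt$ and the Markov property give $\mathbb E\zeta^k\le k!\,a^k$ by induction. Therefore
$$\mathbb E\,e^{\zeta/(2a)}\le2.\tag{7}$$

**Lemma 5 (doubling).** *Let $b_0=\max\{m(A),1/\kappa\}$ and $0<b\le\min\{2b_0,Q\}$. Then $\zeta=\inf\{t\ge0:m(S_t)>b\}$ satisfies $\mathbb E\zeta\le14/\kappa$ and $\mathbb E\,e^{\kappa\zeta/28}\le2$.*

*Proof.* The function $f=\zeta-\tau\wedge\zeta$ equals $\zeta$ on $A$. It is supported on $U=\{v:\tau_v<\zeta\}$, and $m(U)\le b\le Q$. The first two inequalities of Lemma 4 give $\mathcal D(f)\ge\kappa^2b_0\zeta^2/2$. By Proposition 1(ii) and $\kappa b_0\ge1$,
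$$\tfrac12\kappa^2b_0\,\mathbb E\zeta^2\le20b+4\,\mathbb E\zeta\le40b_0+4\kappa b_0\,\mathbb E\zeta .$$
So $y=\kappa\,\mathbb E\zeta$ satisfies $y^2\le80+8y$, which forces $y\le14$. The hypothesis on $b$ remains true when $A$ is replaced by a superset, so (7) applies. ∎

*Proof of Theorem 2.* The bounds on $\kappa Q$ are in Lemma 4. Let $H_A$ be the first time at which the cascade from $A$ has mass greater than $Q$. Let $K=\lceil\log_2(\kappa Q)\rceil\ge1$, so that $2^K\le2\kappa Q$.

Consider the thresholds $b_k=\min\{2^k/\kappa,Q\}$ for $1\le k\le K$; the last one equals $Q$. Lemma 5 applies to $b_1$ from any nonempty set, and to $b_k$ from any set of mass greater than $b_{k-1}$. By the strong Markov property,
$$\mathbb EH_A\le14K/\kappa,\qquad\mathbb E\,e^{\kappa H_A/28}\le2^K.$$

Define $H_{\{v\}}$ from the same edge lengths. The ball of radius $H_A$ around $A$ and the ball of radius $H_{\{v\}}$ around $v$ each carry more than half of the total mass. They must intersect, so $\tau_v\le H_A+H_{\{v\}}$. This gives the bound on $\mathbb E\tau_v$.

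By Cauchy–Schwarz, $\mathbb E\,e^{\kappa\tau_v/56}\le2^K\le2\kappa Q$. Markov's inequality gives the tail bound. Summing it over $v$ gives the last two statements. ∎

For an edge $e=\{i,j\}$ and a function $f$, write $\varphi_e=\min(|f_i|,|f_j|)$. Then $f_i^2+f_j^2\le3\varphi_e^2+2(\nabla_ef)^2$, and so, with $r=\max_eR_e$,
$$\|f\|_m^2\le3\sum_ew_eR_e^2\varphi_e^2+2r^2\mathcal D(f).\tag{8}$$

*Proof of Proposition 2.* Write $\lambda=\lambda_2(L)$. Let $f$ satisfy $\sum_if_i=0$ and $\mathcal D(f)=1$, so that $\sum_if_i^2\le1/\lambda$. Then $(f_u-f_v)^2\le2/\lambda$, which shows that $r\le2/\lambda$.

For every spanning tree $\mathcal T$ we have $\sum_{e\in\mathcal T}\varphi_e^2\le\sum_if_i^2$, by rooting the tree and assigning each edge to its child endpoint. Averaging over the Kirchhoff tree gives $\sum_ew_eR_e\varphi_e^2\le1/\lambda$. By (8),
$$\|f\|_m^2\le3r/\lambda+2r^2\le7r/\lambda\le14/\lambda^2 .$$
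Both claims follow from the characterization (1). ∎

*Proof of Proposition 3.* Let $k_0=\lceil\log_2(1/(2\epsilon))\rceil\le\log_2(1/\epsilon)$. Starting from mass at least $2\epsilon Q$, we reach mass greater than $Q$ after $k_0$ applications of Lemma 5. This takes expected time at most $14k_0/\kappa$.

Now restart the cascade from any set $S$ with $m(S)>Q$. The infection times are supported on $\mathcal V\setminus S$. Lemma 4 and Proposition 1(i) give
$$\mathbb E\|\tau\|_m^2\le40\,m(\mathcal V\setminus S)/\kappa^2 .$$
By Markov's inequality, the expected uninfected mass after time $9/\kappa$ is at most $m(\mathcal V\setminus S)/2$. After $k$ such periods, the uninfected mass exceeds $2\epsilon Q$ with probability at most $\min\{1,2^{-k}/(2\epsilon)\}$.

The expected number of periods needed is thus at most $k_0+2\le2\log_2(1/\epsilon)$. The total expected time is at most $(14+18)\log_2(1/\epsilon)/\kappa$. ∎

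### Unweighted graphs: proofs of Theorem 3 and Corollary 3

By scaling, we take $\beta=1$ until the end of the proof of Theorem 3. Let $d_i$ be the degree of $i$, let $\mu_i=1/(d_i+1)$, and let $\|f\|_\mu^2=\sum_i\mu_if_i^2$.

Following Coppersmith, Feige and Shearer [17], define the *excess resistance* of $e=\{i,j\}$ by $\chi_e=R_e-\mu_i-\mu_j$. It is nonnegative. Indeed, the function equal to $\mu_i$ at $i$, to $-\mu_j$ at $j$ and to $0$ elsewhere has energy
$$(d_i-1)\mu_i^2+(d_j-1)\mu_j^2+(\mu_i+\mu_j)^2\le\mu_i+\mu_j .$$
We therefore have
$$0\le\chi_e\le R_e\le1,\qquad R_e^2\le3(\mu_i^2+\mu_j^2+\chi_e^2).\tag{9}$$

**Lemma 6.** *For every $f$,*
$$\max f^2+\sum_e\chi_e\varphi_e^2\le\|f\|_\mu^2+2\|f\|_\mu\sqrt{\mathcal D(f)} .$$

*Proof.* We may assume $f\ge0$, since $\mathcal D(|f|)\le\mathcal D(f)$. A spanning tree has at most $|S|-1$ edges inside a nonempty set $S$. By Kirchhoff's formula, $\sum_{e\subset S}R_e\le|S|-1$.

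Let $d_i^{\rm out}$ be the number of neighbors of $i$ outside $S$. Subtracting $\sum_{i\in S}\mu_i(d_i-d_i^{\rm out})$ from both sides gives
$$1+\sum_{e\subset S}\chi_e\le\sum_{i\in S}\mu_i(1+d_i^{\rm out}).$$
Apply this to $S=\{f^2>t\}$ and integrate over $0<t<\max f^2$. The left side becomes the left side of the lemma. The right side becomes
$$\|f\|_\mu^2+\sum_i\sum_{j\sim i}\mu_i(f_i^2-f_j^2)_+\le\|f\|_\mu^2+2\sum_i\sum_{j\sim i}\mu_if_i(f_i-f_j)_+ .$$
Since $d_i\mu_i^2\le\mu_i$, Cauchy–Schwarz bounds the last double sum by $\|f\|_\mu\sqrt{\mathcal D(f)}$. ∎

*Proof of Theorem 3.* Put $b=1/\sqrt{\delta\lambda_2}$. Let $f$ satisfy $\sum_if_i=0$ and $\mathcal D(f)=1$. Then $\|f\|_\mu\le b$, and Lemma 6 gives
$$\max f^2+\sum_e\chi_e\varphi_e^2\le b^2+2b .$$
Since this holds for every such $f$, all effective resistances are at most $4(b^2+2b)$. Hence
$$r\le\min\{1,\,4b^2+8b\}\le\min\{1,9b\}.$$
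It follows that
$$\sum_e\chi_e^2\varphi_e^2\le r(b^2+2b)\le b^2+18b^2=19b^2 .$$
We also have $\sum_{e=\{i,j\}}(\mu_i^2+\mu_j^2)\varphi_e^2\le\sum_id_i\mu_i^2f_i^2\le b^2$. By (8) and (9),
$$\|f\|_m^2\le9(b^2+19b^2)+2\cdot81\,b^2=342\,b^2\le(19b)^2 .$$
Thus $\kappa\ge1/(19b)$.

Lemma 6 with $f=1$ gives $\sum_e\chi_e\le\sum_i\mu_i$. By (9),
$$Q\le3\sum_id_i\mu_i^2+3\sum_e\chi_e\le6\sum_i\mu_i\le\frac{6n}{\delta+1}.$$
The bound on the infection time follows from Theorem 2. ∎

*Proof of Corollary 3.* For $\beta=1/d$, Theorem 3 gives $\kappa\ge\sqrt{\bar\lambda}/19$ and $Q\le6n$. The function $t\mapsto\log_2(2+2tQ)/t$ is decreasing on $t>0$. Part (i) therefore follows from Theorem 2.

For part (ii), the ratios $m_i/m(\mathcal V)$ do not depend on $\beta$. For $\beta=1$ we have $m_i\ge4d/(d+1)^2\ge2/(d+1)$ and $m(\mathcal V)\le12n/(d+1)$. Hence $m(S)/m(\mathcal V)\ge|S|/(6n)$ for every set $S$. Applying this to $S_t$ and to its complement shows that the time interval in (ii) is contained in the interval of Proposition 3 with parameter $\epsilon/6$. ∎

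### Other contagion models: proofs of Corollary 4 and Corollary 5

Here each edge has separate delays in its two directions. For independent exponential delays with symmetric rates, the infected set is again the Markov chain of Section 2.1, so Theorem 2 applies. For a path $P$, let $|P|$ be its number of edges and $\xi(P)$ its length.

*Proof of Corollary 4.* By monotonicity, it suffices to treat a single influencer $u$. Couple the delays with independent exponentials $\xi_{ij}$ of rates $w_{ij}$ so that $\tau_{ij}\le a+\xi_{ij}$.

We control the number of edges on a geodesic with a Laplace transform, in the spirit of [1]. Since $2e<6$, we have $\mathbb E\,e^{1-6\rho\xi_{ij}}\le w_{ij}/(2\rho)$. Summing over self-avoiding paths from $u$ to a node $v\ne u$,
$$\mathbb E\sum_Pe^{|P|-6\rho\,\xi(P)}\le\sum_{k\ge1}\big((W/2\rho)^k\big)_{uv}\le\sum_{k\ge1}2^{-k}=1 .$$
Let $y=\ln(16n^2/\epsilon)$. With probability at least $1-ne^{-y}\ge1-\epsilon/2$, every self-avoiding path from $u$ satisfies $|P|\le6\rho\,\xi(P)+y$.

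By Theorem 2, with probability at least $1-\epsilon/2$, every node is reached by a self-avoiding path with $\xi(P)\le56y/\kappa$. The true delay along such a path is at most $\xi(P)+a|P|$, which gives the stated time. ∎

*Proof of Corollary 5.* Comparisons between synchronous and asynchronous push go back to [5]. We include a short argument.

Give each node $i$ an independent sequence of uniformly chosen neighbors, and let $K_{ij}$ be the first index at which $j$ appears. The round in which $v$ is informed is its distance from the source $u$ for the lengths $K_{ij}$.

Give each node also an independent Poisson process of rate one, and let $\xi_{ij}$ be the time of the $K_{ij}$-th point of the process at $i$. By Poisson thinning, the $\xi_{ij}$ are independent exponentials of rates $1/d_i\ge1/\Delta$. Their distances $\tau_v$ from $u$ are therefore stochastically dominated by the infection times of the SI cascade with $\beta=1/\Delta$. Moreover,
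$$\mathbb E\,e^{K_{ij}-8\xi_{ij}}\le\frac1{d_i}\sum_{k\ge1}(e/9)^k\le\frac1{2d_i}.$$
The edges of a self-avoiding path leave distinct nodes, so these factors are independent along the path. Summing over all nonempty self-avoiding paths from $u$ gives $\mathbb E\sum_Pe^{K(P)-8\xi(P)}\le1$. Hence
$$\text{number of rounds}\le8\max_v\tau_v+Y,$$
for a variable $Y\ge0$ with $\mathbb P(Y>y)\le e^{-y}$. Since $\delta\lambda_2\le2\Delta^2$, the first claim follows from Theorem 3.

For the last claim, let $R_1$ denote resistance with unit rates. The commute time between $u$ and $v$ equals $2|\mathcal E|R_1(u,v)$ [18], and it is at most $2t_{\rm cov}$. So $R_1(u,v)\le2t_{\rm cov}/(n\delta)$. For the SI cascade with $\beta=1/\Delta$, Corollary 1 and Theorem 3 give
$$\mathbb E\tau_v^2\le20\cdot\Delta R_1(u,v)\cdot\frac{6n\Delta}{\delta}\le240\,(\Delta/\delta)^2\,t_{\rm cov}=:a^2 .$$
The mean infection time of $v$ only decreases when the starting set grows, so (7) gives $\mathbb E\,e^{\tau_v/(2a)}\le2$. By Jensen's inequality, $\mathbb E\max_v\tau_v\le2a\ln(2n)$. Together with $\mathbb EY\le1$, this proves the claim. ∎

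### Tightness: proof of Proposition 4

Take a simple cubic graph on $\nu$ nodes with algebraic connectivity at least $c$. Such expanders exist for all large even $\nu$. Call their nodes *original*.

A *diamond* is $K_4$ with one edge removed. Replace every edge of the expander by a chain of $\ell$ diamonds, linked to each other and to the two original endpoints by single edges at their nodes of degree two. The result is a cubic graph $\mathcal G_0$ on $\nu(1+6\ell)$ nodes.

We first estimate its spectral gap, using unit rates. Let $f$ have sum zero over the original nodes. Two nodes $u,v$ of the same chain, endpoints included, satisfy $(f_u-f_v)^2\le C\ell\,\mathcal D_{\rm chain}(f)$, where $\mathcal D_{\rm chain}$ is the energy on that chain. The gap of the expander then gives $\sum_{\rm original}f^2\le C\ell\,\mathcal D(f)$. Comparing each remaining node with an endpoint of its chain,
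$$\sum_vf_v^2\le C\ell\sum_{\rm original}f^2+C\ell^2\mathcal D(f)\le C\ell^2\mathcal D(f).$$
So the gap of $\mathcal G_0$ is at least $c\ell^{-2}$.

For the reverse bound, take the function equal to the distance to the original nodes on one chain, and to zero elsewhere. Its energy is $O(\ell)$, and its centered sum of squares is of order $\ell^3$. So the gap is at most $C\ell^{-2}$.

Now replace each node of $\mathcal G_0$ by $k$ copies, and each edge by a complete bipartite graph. The resulting graph is simple and $3k$-regular, with $n=k\nu(1+6\ell)$ nodes. Its normalized Laplacian has the eigenvalues of that of $\mathcal G_0$, together with copies of the eigenvalue $1$. Hence $\bar\lambda$ is of order $\ell^{-2}$.

Let $J=\lceil(\ell/2)\log_2\nu\rceil$. Crossing a chain takes more than $\ell$ steps. A ball of $J$ steps therefore contains at most $Ck\ell\,2^{J/\ell}\le Cn/\sqrt\nu$ nodes. By the path count of Section 4.2, the expected number of nodes outside this ball that are infected by time $T=J/(2e)$ is at most
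$$\sum_{j>J}T^j/j!\le\sum_{j>J}(eT/j)^j\le1 .$$
Finally, $n\le7\nu^3$, so $T\ge c\,\ell\ln n\ge c\ln n/\sqrt{\bar\lambda}$ after adjusting $c$. ∎
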